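# JOINT FORECASTS AS SIMILARITY-WEIGHTED PÓLYA URNS

Claude

*Autonomous unpublished manuscript*

A forecaster uses a database of past cases to predict several outcomes at once. Suppose that the order of the cases is irrelevant, and that her forecast from two pooled databases is a strictly positive mixture of the forecasts obtained by dividing the prediction problems between them. Under a richness condition, which requires at least three possible outcomes, we show that the problems fall into groups, each of which draws past cases from its own similarity-weighted Pólya urn. For second-order beliefs with noncollinear means, the corresponding axioms leave two possibilities: fixed weights and Dirichlet weights.

KEYWORDS: Similarity, case-based reasoning, concatenation, Pólya urn, Dirichlet distribution.

## 1. INTRODUCTION

TEN PATIENTS ARE SCHEDULED for the same operation, and a physician must tell the hospital how many beds to reserve in intensive care. Each operation will have an outcome in $\Omega=\{1,\dots,n\}$, where $n\ge3$. Her records consist of past cases $(x_j,\omega_j)$, each giving a patient's characteristics and outcome. For one new patient $t$, Billot, Gilboa, Samet, and Schmeidler (2005; henceforth BGSS) axiomatize the forecast

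$$\Pr(\omega_t=\omega)=\frac{\sum_{j:\,\omega_j=\omega}s_t(x_j)}{\sum_j s_t(x_j)},\tag{1}$$

where $s_t(x_j)>0$ is the similarity of past patient $j$ to $t$. But ten such forecasts do not settle the number of beds. The physician needs a joint distribution. What dependence among the new patients should her records lead her to?

The main axiom of BGSS, Concatenation, makes the forecast from two pooled databases a convex combination of the two separate forecasts. They remark that it is likely to fail when several future trials are predicted, and the failure is in fact severe. Suppose that a lone case with outcome $\omega$ leads the physician to predict $\omega$ for everybody. Then every database leads to a mixture of such predictions. However varied her records, she is certain that all ten patients will fare alike.

The trouble is that a convex combination refers all the patients to one database or all of them to the other. We allow them to be divided. Some are forecast from the first database and the rest, independently, from the second. *Joint Concatenation* requires the pooled forecast to be a mixture, with positive weights, of the forecasts given by all such divisions. The weights may depend on the two databases in any way. For one patient, this is the axiom of BGSS.

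Under a richness condition, we find all forecasting rules that satisfy this axiom and ignore the order of the cases. The answer is simplest if, as in the derivation of (1), unobserved outcomes get probability zero and the names of the outcomes do not matter. Richness is then automatic, and the new patients split into independent groups that do not vary with the database. The members of a group $G$ share a similarity function $s_G$. Given the outcomes of $N$ members, of which $N_\omega$ equal $\omega$, another member has outcome $\omega$ with probability

$$\frac{\sum_{j:\,\omega_j=\omega}s_G(x_j)+\gamma_GN_\omega}{\sum_j s_G(x_j)+\gamma_GN}.\tag{2}$$

Thus each group is a Pólya urn. Given the individual forecasts, a single number $\gamma_G$ per group determines all the dependence, for all databases. Exchangeability within groups is a conclusion, and so is independence between patients whose similarity functions are not proportional.

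BGSS present their formula as a way to build a Bayesian prior. Our second theorem treats a physician who reports a distribution over the unknown probability vector. If the means of her reports are not collinear, the corresponding axioms force her to weight the cases either deterministically or by a Dirichlet vector. With Dirichlet weights, and with each lone case predicting its own outcome, this is the Bayesian bootstrap of Rubin (1981) with similarities as parameters. She then absorbs a further case with a familiar outcome by Bayes' rule, with the likelihood raised to the case's similarity, as in the power priors of Ibrahim and Chen (2000). No axiom mentions conditioning.

Several papers extend BGSS. Hamze Bajgiran and Owhadi (2021) allow zero weights, sets of cases, and general vector-valued outputs. Their rules remain weighted averages of single-case outputs, so they are subject to the difficulty above. Eichberger and Guerdjikova (2010) and Bleile (2014) modify Concatenation so that the precision of the data matters for a given prediction problem. Here the size of the database matters through the dependence among several problems.

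Two statistical traditions are also close. Darroch and Ratcliff (1971), Fabius (1973), and Geiger and Heckerman (1997) characterize the Dirichlet distribution by independence properties of a given random vector of weights. In our model no such vector is given. Each split of a database has its own weights, which the forecasts need not identify, and the beliefs induced by single cases may themselves be random. Johnson's (1932) sufficientness postulate (see Zabell (1982) and Sariev and Savov (2023)) characterizes Pólya urns among exchangeable sequences. We borrow Johnson's linearity argument in Proposition 3, but must do without exchangeability. The resulting groups recall the finding of Blei and Frazier (2011) that distance-dependent urn schemes are consistent under marginalization only in special cases.

## 2. MODEL AND RESULTS

Fix $\Omega=\{1,\dots,n\}$ with $n\ge3$, a nonempty finite set $T$ of *patients*, and an arbitrary nonempty set $C$ of *cases*. As in BGSS, a *database* is a nonempty finite sequence of cases, with repetitions allowed. We write $C^*$ for the set of databases and $D\circ E$ for $D$ followed by $E$.

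A *forecast* is a function $p:C^*\to\Delta(\Omega^T)$. For $A\subset T$, let $p_A(D)$ be the marginal of $p(D)$ on $\Omega^A$, with $p_\emptyset=1$ and $p_t=p_{\{t\}}$. The symbol $\otimes$ denotes the product of measures on disjoint sets of coordinates.

**INVARIANCE:** Reordering the cases of $D$ does not change $p(D)$.

**JOINT CONCATENATION:** For all $D,E\in C^*$, there are numbers $\lambda(A)>0$, $A\subset T$, with sum 1, such that

$$p(D\circ E)=\sum_{A\subset T}\lambda(A)\,p_A(D)\otimes p_{T\setminus A}(E).\tag{3}$$

By the theorem of the alternative, (3) has a behavioral equivalent for an expected payoff maximizer. If one act is at least as good as another however the patients are divided between $D$ and $E$, then it is at least as good given $D\circ E$. If it is also strictly better under some division, then it is strictly better given $D\circ E$.

The following condition takes the place of noncollinearity in BGSS.

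**RICHNESS:** There are databases $D_1,D_2,D_3$ and numbers $\alpha_1,\alpha_2,\alpha_3$ such that, for every $t$, the three vectors $p_t(D_i)$ are not collinear and $p_t(D_1\circ D_2\circ D_3)=\sum_i\alpha_ip_t(D_i)$.

One may think of three cases that differ only in their outcomes. If all patients have the same marginal forecast then, given Joint Concatenation, Richness says only that the range of this forecast is not contained in a line.

An *urn system* consists of a partition of $T$ into *groups* and, for each group $G$, a function $s_G:C\to\mathbb R_{++}$ and a number $\gamma_G$. We require that $\gamma_G=0$ if and only if $|G|=1$, and that $s_G(c)+(|G|-1)\gamma_G>0$ for all $c$. For $D=(c_1,\dots,c_r)$, put $s_G(D)=\sum_js_G(c_j)$ and

$$w_A(D)=\prod_G\ \prod_{0\le i<|A\cap G|}\bigl(s_G(D)+i\gamma_G\bigr).\tag{4}$$

**THEOREM 1:** *For a forecast $p$ that satisfies Richness, statements (i) and (ii) are equivalent.*

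*(i) The forecast satisfies Invariance and Joint Concatenation.*

*(ii) There are an urn system and a function $\hat p:C\to\Delta(\Omega^T)$ such that, for every $D=(c_1,\dots,c_r)$,*

$$p(D)=\frac1{w_T(D)}\sum_{(A_1,\dots,A_r)}\ \bigotimes_{j\le r}w_{A_j}(c_j)\,\hat p_{A_j}(c_j),\tag{5}$$

*where the sum is over ordered partitions of $T$ into $r$ possibly empty sets.*

*When they hold, $\hat p$ and the groups are unique, and each pair $(s_G,\gamma_G)$ is unique up to a positive factor.*

In words, the urn of group $G$ initially holds case $j$ with mass $s_G(c_j)$. The members of $G$ draw in turn, and each draw changes the mass of the drawn case by $\gamma_G$, which may be negative. Different urns are independent. The patients $A_j$ who drew case $j$ then receive outcomes according to $\hat p_{A_j}(c_j)$, independently across $j$. The individual forecasts are similarity-weighted averages whatever the numbers $\gamma_G$ may be.

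To obtain (2), let $C=\mathcal X\times\Omega$ and assume (i). Assume also that outcomes absent from the database have probability zero, and that renaming the outcomes in the database renames them in the forecast. Richness then holds with $D_i=(x,i)$ and $\alpha_i=1/3$. The first assumption makes $\hat p(x,\omega)$ the point mass at $(\omega,\dots,\omega)$. The second, applied to databases $((x,\omega),(x,\omega'))$, makes $s_G(x,\omega)$ independent of $\omega$. Merging the cases with a common outcome in each urn gives (2).

We turn to second-order beliefs. Let $\mu(D)$ be a Borel probability measure on $\Delta(\Omega)$ for each $D\in C^*$. Invariance is defined as before.

**RANDOM CONCATENATION:** For all $D,E\in C^*$, there are independent random elements $P\sim\mu(D)$, $P'\sim\mu(E)$, and $\Lambda\in(0,1)$ such that $\Lambda P+(1-\Lambda)P'\sim\mu(D\circ E)$.

**THEOREM 2:** *Suppose that the means of the measures $\mu(D)$ are not all collinear. Then $\mu$ satisfies Invariance and Random Concatenation if and only if there is $s:C\to\mathbb R_{++}$ such that every $\mu(c_1,\dots,c_r)$ is the law of*

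$$\frac{\sum_jW_jP_j}{\sum_jW_j},\qquad P_j\sim\mu(c_j),\tag{6}$$

*where all $2r$ variables are independent and one of the following holds throughout $C^*$:*

*(a) $W_j=s(c_j)$;*

*(b) $W_j$ has the gamma distribution with shape $s(c_j)$ and scale 1.*

*The two alternatives are exclusive. The function $s$ is unique up to a positive factor in (a), and unique in (b).*

In (b), similarity has an absolute scale. Suppose that $\mu(c)$ is concentrated on the vertex of $\Delta(\Omega)$ for the outcome of $c$. Then $\mu(D)$ is Dirichlet, with the similarity-weighted counts of the outcomes as parameters. If the outcome $\omega$ of $c$ already occurs in $D$, the density of $\mu(D\circ c)$ with respect to $\mu(D)$ at $q$ is proportional to $q_\omega^{s(c)}$. Thus $s(c)$ is the number of direct observations that $c$ is worth.

### Limitations

Our characterization, like that of BGSS, does not cover two outcomes. Formula (5) still satisfies the axioms, but other rules do too. For example, let there be two cases, let $q$ be the frequency of the first, and give each patient outcome 1 independently with probability $q^2/(q^2+(1-q)^2)$. Also, Richness asks for coefficients $\alpha_i$ common to all patients. We do not know whether noncollinearity for each patient separately would suffice.

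The theorem also shows what Joint Concatenation rules out. In the setting of (2), similarity to past patients may be graded, but dependence among new patients is an equivalence relation. Moreover, if two new patients have nonproportional similarity functions, conditioning on the outcome of one leaves the forecast for the other unchanged, although entering that outcome as a case generally changes it. A physician who wants these two operations to agree for such patients must give up one of the assumptions.

## APPENDIX: PROOFS

Formula (5) satisfies Invariance, so we assume Invariance throughout and identify a database with its vector of case counts. We write $D+E$ for concatenation and $kD$ for $k$ copies of $D$. All norms are $\ell_1$ norms.

Call $\lambda$ a *weight* for $(D,E)$ if it is positive, sums to 1, and satisfies (3). It is the law of a random set of patients "sent to $D$." For $S\subset T$, let $\lambda_S$ be the law of the intersection of this set with $S$. Taking marginals in (3) gives

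$$p_S(D+E)=\sum_{A\subset S}\lambda_S(A)\,p_A(D)\otimes p_{S\setminus A}(E).\tag{7}$$

In particular, the axioms pass to nonempty subsets of $T$.

Given numbers of the form (4), define the *urn weights*

$$\lambda^0_S(A)=\frac{w_A(D)\,w_{S\setminus A}(E)}{w_S(D+E)}.\tag{8}$$

If $A$, $B$, and $\{t\}$ are disjoint and $t\in G$, then

$$w_{A\cup\{t\}}(D)w_B(E)+w_A(D)w_{B\cup\{t\}}(E)=w_A(D)w_B(E)\bigl(s_G(D+E)+|(A\cup B)\cap G|\gamma_G\bigr).$$

By induction, the numerators in (8) sum to the denominator, and $\lambda^0_S$ is the marginal of $\lambda^0_T$ whenever $w_T(D+E)\ne0$. These facts do not require the factors in (4) to be positive.

Consider families $U=(U_A)_{A\subset T}$, where $U_A$ is a signed measure on $\Omega^A$, with the product

$$(UU')_S=\sum_{A\subset S}U_A\otimes U'_{S\setminus A}.$$

This product is commutative and associative. A family with $U_\emptyset=1$ is invertible, since it differs from the identity by a nilpotent element. Put $V(D)=(w_A(D)p_A(D))_A$. By (7), if $\lambda^0_T$ is a weight for $(D,E)$, then

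$$V(D+E)=V(D)V(E).\tag{9}$$

Suppose that (ii) of Theorem 1 holds. Since $\lambda_S^0$ is the marginal of $\lambda^0_T$, induction on $r$ shows that $V(c_1,\dots,c_r)=\prod_jV(c_j)$ in every component, the $T$ component being (5). Hence (9) holds, and its $T$ component is (3) with $\lambda=\lambda^0_T>0$. This proves (i).

Now assume (i). It suffices to find an urn system for which (9) always holds, since (5) then follows with $\hat p(c)=p(c)$.

We use Theorem 1 of BGSS, which states the following. Let $q:C^*\to\Delta(\Omega)$ satisfy Invariance and have a range not contained in a line. Suppose that $q(D+E)$ is always a combination of $q(D)$ and $q(E)$ with positive coefficients summing to 1. Then $q(c_1,\dots,c_r)=\sum_js(c_j)q(c_j)/\sum_js(c_j)$ for a positive function $s$, unique up to scale.

Applied to $p_t$, this gives a function $s_t$, which we extend additively to databases. If $p_t(D)\ne p_t(E)$, every weight for $(D,E)$ satisfies

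$$\Pr(t\text{ is sent to }D)=s_t(D)/s_t(D+E).\tag{10}$$

Normalize $s_t(D_1+D_2+D_3)=1$. Three noncollinear probability vectors are linearly independent, so Richness gives $s_t(D_i)=\alpha_i$ for all $t$.

Step 1 finds the weights for triples of databases that identify them. Steps 2 and 3 show that suitable large databases form such triples and share one set of parameters. Step 4 passes to arbitrary databases.

### Step 1: Three Databases

**PROPOSITION 3:** *Let $f:T\to\{1,2,3\}$ be a random coloring with full support, and let $u_t(i)=\Pr(f(t)=i)$. Suppose that, for each color $i$, there is a law $\nu^i$ on colorings of $T$ by the other two colors with this property: given $f^{-1}(i)=A$, the law of $f|_{T\setminus A}$ is the marginal of $\nu^i$.*

*Then there are a partition of $T$ and numbers $g_G$, zero exactly for singleton groups, such that $u_t$ has a common value $u_G$ on each group and, for $t\in G$ and $S\subset T\setminus\{t\}$,*

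$$\Pr\bigl(f(t)=i\bigm| f|_S\bigr)=\frac{u_G(i)+g_G\,|S\cap G\cap f^{-1}(i)|}{1+g_G\,|S\cap G|}.\tag{11}$$

**PROOF:** Fix $t$ and $S$, and put $A_i=S\cap f^{-1}(i)$. Given $A_i$, the hypothesis makes $f|_{S\setminus A_i}$ independent of the event $f(t)=i$. So the left side of (11) is a function $h_i(A_i)$, and $\sum_ih_i(A_i)=1$ for all ordered partitions of $S$. Moving one patient $a$ between colors $i\neq j$ gives

$$h_i(A\cup\{a\})-h_i(A)=h_j(B\cup\{a\})-h_j(B)$$

for all disjoint $A,B\subset S\setminus\{a\}$. Taking $B=\emptyset$ shows that this increment is a number $\psi_a$ that depends on neither $A$ nor $i$. With $\xi_a^i=1_{\{f(a)=i\}}$, we obtain

$$E\bigl[\xi^i_t\bigm| f|_S\bigr]=h_i(\emptyset)+\sum_{a\in S}\psi_a\xi^i_a.$$

Thus the $\psi_a$ are linear regression coefficients. By full support, the covariance matrix of $(\xi^i_a)_{a\in T}$ is positive definite.

Take two patients $a,b$. Let $\psi$ be the coefficient for predicting $b$ from $a$, and $\psi'$ the reverse one. Computing $\Pr(f(a)=j,f(b)=i)$ in both ways gives

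$$\psi\,u_a(i)u_a(j)=\psi'\,u_b(i)u_b(j)\qquad(i\ne j).$$

As there are three colors, either $\psi=\psi'=0$ or $u_a/u_b$ is constant. In the latter case $u_a=u_b$ and $\psi=\psi'$. In both cases $\rho_{ab}=\psi\in(-1,1)$ is the correlation of $\xi^i_a$ and $\xi^i_b$, for every $i$.

Next take three patients $a,b,t$ with at least two nonzero correlations. They have the same marginal. Choose a color whose probability $u$ is not $1/2$, and let $\eta_a,\eta_b,\eta_t$ be the centered indicators of this color. The regression of $t$ on $\{a,b\}$ has $\psi_a+\psi_b=(\rho_{at}+\rho_{bt})/(1+\rho_{ab})$. Since $\eta^2=(1-2u)\eta+u(1-u)$,

$$M:=\frac{E[\eta_a\eta_b\eta_t]}{u(1-u)(1-2u)}=\frac{\rho_{ab}(\rho_{at}+\rho_{bt})}{1+\rho_{ab}}.$$

Let $\sigma$ be the sum of the three correlations. Since $M$ is symmetric in the patients, each correlation solves $\rho^2-(\sigma-M)\rho+M=0$. If they are not all equal, they are $\rho,\rho,\rho'$ with $\rho\ne\rho'$ and $\rho\neq0$. The sum of the roots then gives $M=\rho$, and their product gives $\rho'=1$, which is impossible.

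Hence nonzero correlation partitions $T$ into groups, each with a common correlation $\rho_G$. Put $\rho_G=0$ for singletons, and $g_G=\rho_G/(1-\rho_G)$. If $t\in G$ and $k=|S\cap G|$, the normal equations give $\psi_a=0$ outside $G$, and

$$\psi_a=\frac{\rho_G}{1+(k-1)\rho_G}=\frac{g_G}{1+kg_G}\qquad(a\in S\cap G).$$

Taking expectations determines $h_i(\emptyset)$ and yields (11). *Q.E.D.*

A *pattern* is a partition of $T$ together with numbers $\gamma_G$ that vanish exactly for singletons. A pair $(D,E)$ *has* this pattern if $s_t(D)$ and $s_t(E)$ are constant on each group, and if $\lambda_T^0$, computed from these values, is well defined and is the only weight for the pair.

A pair has at most one pattern. Indeed, $a$ is sent to $D$ and $b$ to $E$ with probability

$$\frac{s_a(D)\,s_b(E)}{s_a(D+E)\,\bigl(s_b(D+E)+\gamma_{ab}\bigr)},$$

where $\gamma_{ab}=\gamma_G$ if $a$ and $b$ share a group $G$, and $\gamma_{ab}=0$ otherwise.

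Call $(E_1,E_2,E_3)$ *free* if the three vectors $p_t(E_i)$ are noncollinear for each $t$, and the $3^{|T|}$ measures

$$p^f=\bigotimes_ip_{f^{-1}(i)}(E_i),\qquad f:T\to\{1,2,3\},$$

are linearly independent.

**CLAIM 1:** *If $(E_1,E_2,E_3)$ is free and $s_t(E_3)$ does not depend on $t$, then all pairs $(E_i,E_j)$, $i\ne j$, have one common pattern.*

**PROOF:** Let $\{i,j,l\}=\{1,2,3\}$. Expand $p(E_1+E_2+E_3)$ by (3) for $(E_i,E_j+E_l)$, and then by (7) with any weight $\nu^i$ for $(E_j,E_l)$. The result is $\sum_f\pi(f)p^f$, where $\pi$ has full support and satisfies the hypothesis of Proposition 3 for color $i$. By freeness, $\pi$ depends neither on $i$ nor on the chosen weights. So the proposition applies.

Taking marginals gives $u_t(i)=s_t(E_i)/\sum_js_t(E_j)$. Since $u_t$ and $s_t(E_3)$ are constant on groups, so is each $s_t(E_i)$. Put $\gamma_G=g_G\sum_js_G(E_j)$. By (11), $\pi(f)$ is proportional to $\prod_iw_{f^{-1}(i)}(E_i)$. Finally, $\nu^i$ is $\pi$ conditioned on $f^{-1}(i)=\emptyset$, and this is the urn weight. *Q.E.D.*

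### Step 2: Replication Makes Patients Independent

An *anchor* is a database $Y=\sum_in_iD_i$ with positive integers $n_1,n_2,n_3$. The number $s(Y)=s_t(Y)$ does not depend on $t$. The *position* of $Y$ is the point $y=(n_i\alpha_i/s(Y))_i$ of the triangle $\Delta^2$. Positions are dense in the triangle, and two anchors with the same position have a common multiple. We write $x,y,z$ for the positions of anchors $X,Y,Z$. Then $p_t(Y)=m_t(y)$, where $m_t(v)=\sum_iv_ip_t(D_i)$ is an injective linear map on $\mathbb R^3$.

A statement about $k$ holds *eventually* if it holds for all positive multiples of some positive integer. Limits in $k$ are understood in this sense.

**PROPOSITION 4:** *For every anchor $Y$, $p(kY)\to\bigotimes_tm_t(y)$.*

The proof occupies Steps 2.1–2.3.

*Step 2.1: A Fact About Quadratic Forms.* Regard vectors of $\mathbb R^3$ as linear forms in three indeterminates, so that they can be multiplied. Let $H$ be the plane of vectors with coordinate sum zero. Let $H^2$ be the three-dimensional space spanned by products of two elements of $H$.

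**CLAIM 2:** *Let $R$ be a dense subset of a nonempty open part of the triangle. Let $\kappa:R\to H^2$ be any function, and put $Q(x,y)=\kappa(x)+\kappa(y)+(x-y)^2$. Then $Q(x,y)$, $Q(x,z)$, $Q(y,z)$ are linearly independent for some noncollinear $x,y,z\in R$.*

**PROOF:** Suppose not. The product of $\det(Q(x,y),Q(x,z),Q(y,z))$ and the signed area of $xyz$ is a polynomial in three points of the graph of $\kappa$, and it vanishes on all such triples. Treating one point at a time, we see that it vanishes on all triples from the smallest real algebraic set containing the graph.

A real algebraic set is a finite union of smooth manifolds. Its projection is semialgebraic, and so has interior points if it is dense in an open set (Bochnak, Coste, and Roy (1998, Chapter 2)). By Sard's theorem, the projection of one of these manifolds to the plane of the triangle is somewhere a submersion. Hence our algebraic set contains the graph of a smooth function on a disc. Rename this function $\kappa$. By continuity, the determinant vanishes for all $x,y,z$ in the disc.

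The squares of three pairwise independent elements of $H$ are independent, so $\kappa$ is not identically zero. Shrink the disc so that $Q$ never vanishes on it. Subtract the second column of the determinant from the third, put $y=x+\varepsilon v$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives

$$\det\bigl(\kappa(x),\,Q(x,z),\,L(v)\bigr)=0\quad(v\in H),\qquad\text{where }L(v)=\kappa'(x)v+2v(x-z).$$

Fix $x$ and a basis $v_1,v_2$ of $H$. As a polynomial in $d=x-z$, the expression $\det(\kappa(x),L(v_1),L(v_2))$ has quadratic part $4\det(\kappa(x),v_1d,v_2d)$. This is nonzero whenever $d\ne0$ does not divide $\kappa(x)$. So for a dense set of $z$, the vectors $\kappa(x),L(v_1),L(v_2)$ span $H^2$, and $Q(x,z)$ must be proportional to $\kappa(x)$.

By continuity this holds for all $z$. By symmetry, the nonzero vector $Q(x,z)$ is also proportional to $\kappa(z)$. Hence $(x-z)^2$ is a multiple of $\kappa(x)$ for every $z$ in the disc, which is absurd. *Q.E.D.*

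*Step 2.2: Two Patients.* Let $T=\{a,b\}$ and $K(D)=p(D)-p_a(D)\otimes p_b(D)$. For any weight $\lambda$, (3) gives

$$K(D+E)=\lambda(T)K(D)+\lambda(\emptyset)K(E)+\beta\,\bigl(p_a(D)-p_a(E)\bigr)\otimes\bigl(p_b(D)-p_b(E)\bigr),\tag{12}$$

where $\beta$ is the covariance of the events that $a$ and $b$ are sent to $D$. By induction, $K(jD)$ is $K(D)$ times a number in $[0,1]$. Hence $K^*(y)=\lim_kK(kY)$ exists and depends only on the position $y$. We must show that $K^*=0$.

Call three positions $x_1,x_2,x_3$ *free in the limit* if they are noncollinear and the nine measures

$$q_{ii}=K^*(x_i)+m_a(x_i)\otimes m_b(x_i),\qquad q_{ij}=m_a(x_i)\otimes m_b(x_j)\quad(i\ne j)$$

are linearly independent. We first show that every nonempty open part of the triangle contains such a triple.

Choose linear left inverses $\phi_t$ of $m_t$ that preserve the sum of coordinates. Define a linear map $\Phi$ by $\Phi(q\otimes q')=\phi_a(q)\phi_b(q')$. Since $K^*$ has zero marginals, $\kappa=\Phi\circ K^*$ takes values in $H^2$. Take $x_1,x_2,x_3$ from Claim 2, and suppose that $\sum c_{ij}q_{ij}=0$. Taking marginals shows that all row and column sums of $(c_{ij})$ vanish. Applying $\Phi$ therefore gives

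$$\sum_{i<j}(c_{ij}+c_{ji})\,Q(x_i,x_j)=0.$$

So $c_{ij}+c_{ji}=0$ for $i\ne j$, and hence $c_{ii}=0$. The six remaining measures are independent, so all coefficients vanish.

Let $x,y,z$ be free in the limit. Then $(iX,jY,lZ)$ is free whenever $i,j,l$ are multiples of a suitable integer. By Claim 1, the pattern of $(iX,jY)$ is that of $(iX,lZ)$ and that of $(jY,lZ)$. It therefore depends on neither $j$ nor $i$.

Now fix arbitrary positive integers $i,j$, and put $\theta=s(iX)/s(iX+jY)$. Since the pattern of $(kiX,kjY)$ is eventually constant, (8) gives $\lambda(T)\to\theta^2$, $\lambda(\emptyset)\to(1-\theta)^2$, and $\beta\to0$. By (12),

$$K^*(\theta x+(1-\theta)y)=\theta^2K^*(x)+(1-\theta)^2K^*(y).\tag{13}$$

Take $\theta$ close to 1 and put $x'=\theta x+(1-\theta)y$. By (13), the triple $x',y,z$ is also free in the limit. Evaluate $K^*$ at the position $\theta'x'+(1-\theta')y$ of $iX+(j+1)Y$ in two ways: directly from (13), and through (13) for $x',y$. The results differ by $2\theta'(1-\theta')(1-\theta)K^*(y)$. Hence $K^*(y)=0$.

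Thus $K^*$ vanishes on a dense set of positions. Any position lies inside a triangle of diameter at most $\varepsilon$ with vertices in this set. A multiple of an anchor at that position is then a sum of three anchors at the vertices, since the required coefficients are positive and rational. Applying (12) twice to multiples of this sum bounds the norm of $K^*$ at that position by $\varepsilon^2$. So $K^*=0$.

*Step 2.3: More Patients.* Let $|T|\ge3$, and assume Proposition 4 for proper subsets of $T$. Put

$$e(y)=\limsup_k\Bigl\|p(kY)-\bigotimes_tm_t(y)\Bigr\|,\qquad e^*=\sup_ye(y)\le2.$$

For an integer $N\ge2$, the anchors $Y^\pm=NY\pm D_1$ have distinct positions $y^\pm$ and sum $2NY$. Let $\theta=s(Y^+)/s(2NY)$, and take weights $\lambda$ for $(kY^+,kY^-)$.

For any two patients, (12) and Step 2.2 force $\beta\to0$. With (10), the probability that both are sent to the same database tends to $\theta^2+(1-\theta)^2$. This bounds the limit superior of $\lambda(T)+\lambda(\emptyset)$. The induction hypothesis applies to all the other terms of (3). Hence

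$$e(y)\le\bigl(\theta^2+(1-\theta)^2\bigr)e^*+|T|\max_\pm\|y^\pm-y\|.$$

Letting $N\to\infty$ gives $e(y)\le e^*/2$ for all $y$. So $e^*=0$, which proves Proposition 4. *Q.E.D.*

### Step 3: One Pattern for Large Databases

In this step $D$ and $E$ may be zero. Call an anchor $X$ *admissible* for $D$ if $D=0$ or if $m_t(x)\ne p_t(D)$ for all $t$. In the latter case, by (10), any weights for $(D,kX)$ send all patients to $kX$ with probability tending to 1. In both cases, Proposition 4 gives $p(D+kX)\to\bigotimes_tm_t(x)$.

Let $x,y,z$ be noncollinear, with $X$ admissible for $D$ and $Y$ admissible for $E$. Then $(D+kX,E+kY,kZ)$ is eventually free, because the limits of the measures $p^f$ are the tensor products of linearly independent triples of vectors.

Likewise, $(iX,jY,lZ)$ is free for all multiples $i,j,l$ of some integer. As in Step 2.2, its pattern does not depend on $i,j,l$. So whenever $x\ne y$, the pair $(kX,kY)$ eventually has a fixed pattern $\Gamma(X,Y)=\Gamma(Y,X)$, and $\Gamma(X,Y)=\Gamma(X,Z)$ if $x,y,z$ are noncollinear. Given another such pair $X',Y'$, choose $Z,Z'$ in general position. Then

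$$\Gamma(X,Y)=\Gamma(X,Z)=\Gamma(Z',Z)=\Gamma(X',Z)=\Gamma(X',Y').$$

Call this common pattern $\Gamma$.

Apply Claim 1 first to $(D+kX,kY,kZ)$ and then to $(D+kX,E+kY,kZ)$. We find that, whenever $x\ne y$ and $X,Y$ are admissible for $D,E$ respectively,

$$(D+kX,\ E+kY)\text{ eventually has the pattern }\Gamma.\tag{14}$$

In particular, $s_t(D)=s_t(D+kX)-ks(X)$ is constant on each group of $\Gamma$. This defines the functions $s_G$. From now on $w$, $\lambda^0$, and $V$ refer to these functions and to $\Gamma$. The positivity required of an urn system remains to be proved.

### Step 4: Completion

Fix a database $D$. For nonempty $S\subset T$, put

$$N_S(E)=\sum_{A\subset S}(-1)^{|S\setminus A|}\,p_A(D)\otimes p_{S\setminus A}(E).$$

By Proposition 4, $N_S(kX)$ tends to

$$F_S(x)=\sum_{A\subset S}(-1)^{|S\setminus A|}\,p_A(D)\otimes\bigotimes_{t\in S\setminus A}m_t(x).$$

This is a polynomial map on the plane of the triangle. Its leading homogeneous part is $v\mapsto\pm\bigotimes_{t\in S}m_t(v)$, $v\in H$, which takes linearly independent values at linearly independent vectors. So some $2\times2$ minor of $(F_S(x),F_S(y))$ is a nonzero polynomial in $(x,y)$.

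Hence, on an open dense set of pairs $(x,y)$, the vectors $F_S(x)$ and $F_S(y)$ are linearly independent for every nonempty $S$. Call these pairs *generic for $D$*. Taking singletons $S$ shows that the anchors of a generic pair are admissible for $D$ and have distinct positions.

**CLAIM 3:** *If $(x,y)$ is generic for $D$, then eventually every weight for $(D,kX)$ or for $(D,kY)$ equals the urn weight.*

**PROOF:** Eventually, (14) applies to $(D+kX,kY)$ and $(D+kY,kX)$, all the numbers $w_S(D+kX)$ and $w_S(D+kY)$ are positive, and $N_S(kX),N_S(kY)$ are independent for every nonempty $S$. Fix such a $k$ and a weight for each of the two pairs in the claim. We show by induction on $|S|$ that both have the marginals (8) on $S$. This is trivial for $S=\emptyset$.

Suppose that it holds for the proper subsets of $S$. For the pair $(D,kX)$, the difference $d=\lambda_S-\lambda_S^0$ satisfies $d(A)+d(A\cup\{t\})=0$ for $t\in S\setminus A$. So $d(A)=\varepsilon(-1)^{|S\setminus A|}$ for some $\varepsilon$. By (7), $V(D+kX)$ and $V(D)V(kX)$ agree on the proper subsets of $S$, and differ on $S$ by $\varepsilon\,w_S(D+kX)N_S(kX)$. Multiplying by $V(kY)$ and using (14) and (9), we get

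$$V_S(D+kX+kY)=\bigl(V(D)V(kX)V(kY)\bigr)_S+\varepsilon\,w_S(D+kX)\,N_S(kX).$$

The same equation holds with $X$ and $Y$ exchanged and with a number $\varepsilon'$ in place of $\varepsilon$. Linear independence gives $\varepsilon=\varepsilon'=0$. *Q.E.D.*

Since weights are positive, $w_S(D)/w_S(D+kX)=\lambda_S(S)>0$ for all $S$. Thus every factor in (4) is positive, and we have an urn system.

Given $D$ and $E$, choose anchors whose positions are generic for $D$, for $E$, and for $D+E$. By Claim 3 and (14), eventually

$$\begin{aligned}V(D+E)V(kX)V(kY)&=V(D+E+kX)V(kY)=V(D+E+kX+kY)\\&=V(D+kX)V(E+kY)=V(D)V(E)V(kX)V(kY).\end{aligned}$$

Canceling the invertible factors gives (9), and hence (ii).

For uniqueness, take any representation (5). One-case databases determine $\hat p$. For $t\in G$, the marginal $p_t$ is the $s_G$-weighted average, so $s_G$ is proportional to $s_t$ by the theorem of BGSS. Rescaling $(s_G,\gamma_G)$ leaves (5) unchanged, so we may take $s_G=s_t$. The urn weights of this representation are weights for every pair, including a pair that has the pattern $\Gamma$. That pair has only one weight, and this weight determines the pattern. This completes the proof of Theorem 1. *Q.E.D.*

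**PROOF OF THEOREM 2:** Suppose that (6) holds. Invariance is clear. Let $\Lambda$ be the share of the cases of $D$ in the sum of the $W_j$ over $D\circ E$. In (a), $\Lambda$ is constant. In (b), it is independent of the normalized weights within $D$ and within $E$, because a sum of independent gamma variables with a common scale is independent of their proportions. Either way, Random Concatenation holds.

Conversely, assume the two axioms. For $h\ge2$, let $T=\{1,\dots,h\}$ and $p^h(D)=E[P^{\otimes T}]$, where $P\sim\mu(D)$. Expanding $(\Lambda P+(1-\Lambda)P')^{\otimes T}$ gives (3) with

$$\lambda(A)=E\bigl[\Lambda^{|A|}(1-\Lambda)^{h-|A|}\bigr]>0.$$

Every individual marginal of $p^h(D)$ is the mean of $\mu(D)$, so Richness holds and Theorem 1 applies. We may take every $s_G$ to be one fixed similarity function $s$ for the means.

By uniqueness, the partition is invariant under all permutations of $T$. So it consists of singletons or of one group. Let $\gamma$ be 0 in the first case and $\gamma_T$ in the second. Taking the marginal on $\{1,2\}$ and using uniqueness again shows that $\gamma$ does not depend on $h$. Since $s(c)+(h-1)\gamma>0$ for all $h$, we have $\gamma\ge0$. If $\gamma>0$, rescale so that $\gamma=1$.

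The coefficient $\prod_jw_{A_j}(c_j)/w_T(D)$ in (5) now equals

$$E\prod_j\Bigl(W_j\Big/\sum_iW_i\Bigr)^{|A_j|},$$

with the $W_j$ as in (a) if $\gamma=0$, and as in (b), by the formula for Dirichlet moments, if $\gamma=1$. Thus $\mu(D)$ and the law of (6) have the same moments of every order. Both are supported in the compact set $\Delta(\Omega)$, so they coincide. Exclusivity and uniqueness follow from the uniqueness part of Theorem 1 with $h=2$. *Q.E.D.*

## REFERENCES

BILLOT, A., I. GILBOA, D. SAMET, AND D. SCHMEIDLER (2005): "Probabilities as Similarity-Weighted Frequencies," *Econometrica*, 73, 1125–1136.

BLEI, D. M., AND P. I. FRAZIER (2011): "Distance Dependent Chinese Restaurant Processes," *Journal of Machine Learning Research*, 12, 2461–2488.

BLEILE, J. (2014): "Cautious Belief Formation," Working Paper 507, Center for Mathematical Economics, Bielefeld University.

BOCHNAK, J., M. COSTE, AND M.-F. ROY (1998): *Real Algebraic Geometry*. Berlin: Springer.

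DARROCH, J. N., AND D. RATCLIFF (1971): "A Characterization of the Dirichlet Distribution," *Journal of the American Statistical Association*, 66, 641–643.

EICHBERGER, J., AND A. GUERDJIKOVA (2010): "Case-Based Belief Formation under Ambiguity," *Mathematical Social Sciences*, 60, 161–177.

FABIUS, J. (1973): "Two Characterizations of the Dirichlet Distribution," *Annals of Statistics*, 1, 583–587.

GEIGER, D., AND D. HECKERMAN (1997): "A Characterization of the Dirichlet Distribution through Global and Local Parameter Independence," *Annals of Statistics*, 25, 1344–1369.

HAMZE BAJGIRAN, H., AND H. OWHADI (2021): "Aggregation of Models, Choices, Beliefs, and Preferences," arXiv:2111.11630.

IBRAHIM, J. G., AND M.-H. CHEN (2000): "Power Prior Distributions for Regression Models," *Statistical Science*, 15, 46–60.

JOHNSON, W. E. (1932): "Probability: The Deductive and Inductive Problems," *Mind*, 41, 409–423.

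RUBIN, D. B. (1981): "The Bayesian Bootstrap," *Annals of Statistics*, 9, 130–134.

SARIEV, H., AND M. SAVOV (2023): "Sufficientness Postulates for Measure-Valued Pólya Urn Sequences," arXiv:2308.08317.

ZABELL, S. L. (1982): "W. E. Johnson's 'Sufficientness' Postulate," *Annals of Statistics*, 10, 1091–1099.
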